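# A necessary and almost sufficient condition for model selection with Poisson processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given a countable family of linear models for the square root of a Poisson intensity, we ask which penalties $p_m$, at least equal to the dimensions of the models, can appear in a Hellinger oracle inequality. The metric structure of the family does not decide this. We modify Birgé's metric dimension by counting separated points in Kullback–Leibler balls. A bound on the new dimension is necessary for the oracle inequality. It is also sufficient once $p_m$ is multiplied by $(1+\Delta_m/p_m)^\gamma$, where the $\Delta_m$ are the usual weights, $\gamma>0$ is arbitrary and the constant depends on $\gamma$. An example shows that this loss cannot be removed from the criterion.

The proof is a general converse to Fano's method, valid for any distance with convex balls and also for density estimation. For models with polynomial metric entropy, Fano's bound gives the exact exponent of the sample size needed for oracle inequalities and, if the model is convex, for minimax estimation. For testing $M$ simple hypotheses, it gives the sample size within a factor of order $\log\log M$, and this order is optimal. Our estimators are theoretical and are not meant to be computed.

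## 1. Introduction

A Poisson process is observed, and a family of linear models is proposed for the square root of its intensity. Which oracle inequalities can an estimator satisfy? Birgé [9] gave a very general sufficient condition, and asked how close one can get to the ideal inequality, in which each model is charged only its dimension. We give a necessary condition and prove that it is sufficient up to a small factor, whose size in the worst case we determine. We assume neither boundedness nor any comparison between the Kullback–Leibler divergence and the loss.

### 1.1. The framework

Let $\lambda$ be a $\sigma$-finite measure on $\mathcal X$ and let $\mathbb L_1^+$ be the set of nonnegative integrable functions, which we call intensities. We set

$$H^2(s,t)=\frac12\left\|\sqrt s-\sqrt t\right\|_2^2,\qquad K(s,t)=\int\left(s\log\frac st-s+t\right)d\lambda .$$

Both quantities are homogeneous of degree one in $(s,t)$. The second is the Kullback–Leibler divergence between the laws of the Poisson processes with intensities $s$ and $t$. Comparing integrands gives

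$$2H^2(s,t)\le K(s,t),\qquad \int\left[sf-(e^f-1)t\right]d\lambda\le K(s,t)\quad\text{for bounded } f. \tag{1.1}$$

Estimators may be randomized. In particular, thinning splits a process with intensity $s$ into independent processes with intensities $\alpha_js$ whenever $\sum_j\alpha_j\le1$. The letter $C$ denotes numerical constants that may change from line to line.

### 1.2. Oracle inequalities for linear models

Let $\{S_m,\ m\in\mathcal M\}$ be a countable family of linear subspaces of $\mathbb L_2(\lambda)$ with finite dimensions $D_m\ge1$. For $V\subset\mathbb L_2(\lambda)$, write $b(s,V)=\inf_{u\in V}\|\sqrt s-u\|_2$. Given penalties $p_m\ge D_m$ and a constant $A\ge1$, we look for an estimator such that

$$\mathbb E_s\left[H^2(s,\hat s)\right]\le A\inf_{m\in\mathcal M}\left\{b^2(s,S_m)+p_m\right\}\quad\text{for all } s\in\mathbb L_1^+. \tag{1.2}$$

Theorem 1 of [9] provides one, with a numerical $A$, when $p_m=D_m\vee\Delta_m$ and

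$$\sum_{m\in\mathcal M}e^{-\Delta_m}\le1. \tag{1.3}$$

The ideal inequality, which is (1.12) in [9], corresponds to $p_m=D_m$.

No condition on the Hilbert geometry of the family can characterize (1.2). To see this, consider two families of $M$ lines $S_j=\mathbb Ru_j$.

* On $\{0,\dots,M\}$ with the counting measure, let $u_j=\mathbb 1_{\{0,j\}}/\sqrt2$. A Poisson variable $Y$ with mean $y$ satisfies $\mathbb E[(\sqrt Y-\sqrt y)^2]\le(2y)\wedge1$. Hence the raw counts satisfy (1.2) with $A=p_j=1$.
* On $\{0,1\}^M$ with the uniform probability, let $u_j(x)=\sqrt2\,x_j$. We shall see that (1.2) with $p_j=1$ forces $A\ge(\log_2M)/423$.

The two systems $(u_j)$ have the same Gram matrix.

### 1.3. Introducing the Kullback dimension

For a finite set $F\subset\mathbb L_1^+$ with at least two elements, let

$$\operatorname{sep}(F)=\min_{t\ne t'\in F}\left\|\sqrt t-\sqrt{t'}\right\|_2,\qquad \operatorname{rad}(F)=\inf_{v\in\mathbb L_1^+}\ \max_{t\in F}K(t,v).$$

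**Definition 1.** *Let $V\subset\mathbb L_2(\lambda)$ and $\kappa\ge1$. The Kullback dimension $\dim_\kappa(V)$ is the smallest $d\in[0,+\infty]$ such that*

$$\log|F|\le d\,\frac{\operatorname{rad}(F)}{\operatorname{sep}^2(F)}$$

*for all such sets $F$ which satisfy $\max_{t\in F}b(t,V)\le\operatorname{sep}(F)/\kappa$.*

The metric dimension of [8, 9] is based on an inequality of the same form, with the squared Hellinger radius of $F$ in place of $\operatorname{rad}(F)$. The Kullback radius is larger, by (1.1), and it can be much larger.

**Theorem 1.** *Let $p_m\ge D_m$ for all $m$, and let $V_D$ be the union of the models with $p_m\le D$. For $\kappa,B\ge1$, consider the condition*

$$\dim_\kappa(V_D)\le BD\quad\text{for all } D\ge1. \tag{1.4}$$

*(i) If some estimator satisfies (1.2), then (1.4) holds with $\kappa=13\sqrt A$ and $B=423A$.*

*(ii) If (1.4) holds and the weights $\Delta_m$ satisfy (1.3), then for each integer $k\ge1$ there is an estimator such that, for all $s\in\mathbb L_1^+$,*

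$$\mathbb E_s\left[H^2(s,\hat s)\right]\le(C\kappa)^{2k}\inf_{m\in\mathcal M}\left\{b^2(s,S_m)+Bp_m\left(1+\frac{\Delta_m}{p_m}\right)^{1/(k+1)}\right\}. \tag{1.5}$$

In the second example above, $F=\{u_j^2\}$ has separation $1$ and radius at most $\log2$. Part (i) therefore gives the announced bound on $A$.

Suppose that $\Delta_m\le Lp_m$ for all $m$, with $L\ge2$. Taking $k=\lceil\sqrt{\log L}\rceil$ shows that (1.4) implies (1.2) with

$$A=B\exp\left[C(\kappa)\sqrt{\log L}\right]. \tag{1.6}$$

The bound of [9] gives $A$ of order $L$. For instance, for selection among all nonempty subsets $m$ of $n\geq 4$ functions, with $p_m\ge|m|$, one may take $\Delta_m=|m|\log(2n)$. The exponential in (1.6) is then at most $\exp[C(\kappa)\sqrt{\log\log n}]$.

Theorem 1 is not an exact equivalence, and it cannot be made into one with condition (1.4). We show in Section 5 that a power of $\Delta_m$ is needed in (1.5), and that $\sqrt{\log L}$ is the right order in (1.6).

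### 1.4. Matching upper and lower bounds, a brief review

Upper bounds based on the Hellinger metric dimension are due to Le Cam [19] and Birgé [7, 8]. Birgé [7] and Yang and Barron [23] matched entropy bounds by means of Fano's lemma, under assumptions which control the Kullback–Leibler divergence by the loss. The characterizations of Shrotriya and Neykov [22] for bounded convex classes, and of Jia, Polyanskiy and Wu [15] for Gaussian mixtures, also rest on such a comparison. Without it, the metric dimension need not give the right order, as Baraud [3] points out.

Other sufficient conditions use combinatorial dimensions and minimum distance estimators [4, 10, 12] or compression schemes [1]. Diakonikolas [13] asked for a complexity measure that characterizes the sample size for arbitrary classes of distributions. Lechner and Ben-David [20] ruled out a large family of scale-free answers. Our bounds for general models depend on the scale and retain a small power of the entropy, so they do not conflict with that result.

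For a linear functional on a convex model, two-point lower bounds are known to be attainable (Donoho and Liu [14], Juditsky and Nemirovski [16]). Theorem 3 below is an analogue of this fact for Fano's method and global losses. We know of no earlier converse to that method for arbitrary models.

The closest technical antecedent is the progressive mixture estimator of Barron [5] and Yang and Barron [23]. It turns a list of candidates into a Kullback ball containing the truth. If Fano's method yields no large lower bound, then Kullback balls contain few separated points, so the ball can be turned into a much shorter list. Our estimator alternates these two operations.

### 1.5. An overview of the paper

Section 2 contains the lower bounds. In Section 3 we build the estimator, for a general distance with convex balls, and complete the proof of Theorem 1. Section 4 applies the construction to arbitrary models, multiple testing and density estimation. Section 5 gives the example which shows that the remaining factor is needed. The key step of the construction is proved in Section 6.

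## 2. Lower bounds

We use Fano's lemma in the following standard form.

**Lemma 1.** *Let $F\subset\mathbb L_1^+$ be finite with $|F|\ge2$. Suppose that, from a process with intensity $Ts$, one can identify each $s\in F$ with probability at least $9/10$. Then*

$$T\operatorname{rad}(F)\ge\tfrac25\log|F|.$$

*If $F$ consists of probability densities, the same holds for an i.i.d. sample of size $T$.*

*Proof.* Let $s$ be uniform on $F$. For any $v$, the mutual information between $s$ and the data is at most $T\max_{t\in F}K(t,v)$. In the i.i.d. case one first normalizes $v$, which can only decrease $K(t,v)$. By Fano's inequality [11], this information is at least $0.9\log|F|-h(0.1)$, where $h$ is the binary entropy. Finally, $h(0.1)<0.33<0.5\log2$. □

*Proof of Theorem 1 (i).* Let $F$ be as in Definition 1, with $V=V_D$ and $\kappa=13\sqrt A$. Since $V_D$ is a cone, we may rescale $F$ so that $\sigma=\operatorname{sep}(F)$ satisfies $\sigma^2=169AD$. For $t\in F$, (1.2) gives

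$$\mathbb E_t\left\|\sqrt{\hat s}-\sqrt t\right\|_2^2\le2A\left(\frac{\sigma^2}{\kappa^2}+D\right)=\frac{4\sigma^2}{169}.$$

By Markov's inequality, the point of $F$ nearest to $\hat s$ differs from $t$ with probability at most $16/169<1/10$. Lemma 1 yields $\sigma^2\log|F|/\operatorname{rad}(F)\le5\sigma^2/2\le423AD$. □

## 3. Estimation by repeated ranking

### 3.1. Some notation

Let $\mathcal A$ be a convex subset of $\mathbb L_1^+$. Let $\rho$ be a finite pseudo-distance on $\mathcal A$ whose closed balls $\mathcal B(c,a)=\{t\in\mathcal A:\rho(c,t)\le a\}$ are convex. Examples are $H$ and any distance given by a seminorm, such as the total variation and $\mathbb L_p$ distances.

For $\mathcal S\subset\mathcal A$ and $a,\delta\ge0$, we set $\mathcal S^a=\{t\in\mathcal A:\rho(t,\mathcal S)\le a\}$ and

$$\Phi(\mathcal S,\delta)=\sup_F\frac{\log|F|}{\operatorname{rad}(F)}. \tag{3.1}$$

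The supremum runs over the finite sets $F\subset\mathcal S$ with $|F|\ge2$ whose points are at mutual distances greater than $\delta$. It is zero if there is no such set. Up to the factor $2/5$, this is the best lower bound on $T$ that Lemma 1 can give at separation $\delta$.

### 3.2. Definition and properties of the ranking

The following proposition extends the progressive mixture bound from points to convex sets. It is proved in Section 6.

**Proposition 1.** *Let $B_1,\dots,B_M$ be nonempty convex subsets of $\mathbb L_1^+$, and let $\sum_qe^{-\ell_q}\le1$, $T>0$ and $0\le L<\infty$. From a process with intensity $Ts$, one can build a random element $(v,t_1,\dots,t_M)$ of $\mathbb L_1^+\times B_1\times\dots\times B_M$, taking finitely many values, such that*

$$\mathbb E_s\left[K(t_q,v)\wedge L\right]\le\frac{\ell_q+1}{T}\quad\text{for all } q\text{ and all } s\in B_q.$$

We apply it several times in succession.

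**Theorem 2.** *Let the nonempty set $\mathcal S\subset\mathcal A$ be covered by at most $M$ balls of radius $a_0\ge0$. Let $\delta_0,\dots,\delta_{k-1}\ge0$ and $a_{i+1}=2a_i+\delta_i$. Assume that, for some $\phi\in(0,\infty)$,*

$$\Phi(\mathcal S^{2a_i},\delta_i)\le\phi\quad\text{for } 0\le i<k.$$

*Let $T\ge4\phi$ and $\theta=2\phi/T$. From $k$ independent processes with intensity $Ts$, one can build a finite list $c_1,c_2,\dots$ in $\mathcal A$, with finitely many possible values, such that the rank $q(s)=\min\{q:\rho(s,c_q)\le a_k\}$ satisfies*

$$\mathbb E_s[\log q(s)]\le\theta^k\log M+2\theta\quad\text{for all } s\in\mathcal S. \tag{3.2}$$

*In particular, if $M\ge3$ and $T=200\phi(\log M)^{1/k}$, then*

$$\mathbb P_s[\rho(s,c_1)>a_k]\le1/20\quad\text{for all } s\in\mathcal S. \tag{3.3}$$

*Proof.* Call a sequence $(c_q)$ an $i$-list if it has at most $M$ terms and the balls $\mathcal B(c_q,a_i)$ cover $\mathcal S$ and all meet $\mathcal S$. For such a list, let $q_i(s)$ be the first index of a ball containing $s$. A $0$-list exists by assumption.

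Given an $i$-list, apply Proposition 1 to a new process with

$$B_q=\mathcal B(c_q,a_i),\qquad\ell_q=\log[q(q+1)],\qquad L=(\log M)/\phi.$$

Each $t_q$ is within $2a_i$ of every point of $B_q\cap\mathcal S$, so $t_q\in\mathcal S^{2a_i}$. Examine the $t_q$ in order of increasing $K(t_q,v)$. Keep a point if its distance to each point already kept is greater than $\delta_i$. Every $t_q$ is then within $\delta_i$ of a kept point. Hence the kept points, in this order, form an $(i+1)$-list.

Fix $s\in\mathcal S$ and let $q=q_i(s)$. Let $F$ be the set of points kept up to and including the examination of $t_q$. One of them is within $\delta_i$ of $t_q$, hence within $a_{i+1}$ of $s$. Therefore $q_{i+1}(s)\le|F|$. If $|F|\ge2$, the order of examination gives $\operatorname{rad}(F)\le K(t_q,v)$, and (3.1) gives $\log|F|\le\phi K(t_q,v)$. Since also $|F|\le M$, in all cases

$$\log q_{i+1}(s)\le\phi\left[K(t_q,v)\wedge L\right].$$

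We have $\ell_q+1\le2+2\log q$. Proposition 1, used conditionally on the $i$-list, yields

$$\mathbb E_s[\log q_{i+1}(s)]\le\theta\left(1+\mathbb E_s[\log q_i(s)]\right).$$

Since $\theta\le1/2$, iteration gives (3.2). With the last choice of $T$, the right-hand side of (3.2) is at most $0.03$. Hence $\mathbb P_s[q(s)\ge2]\le0.03/\log2<1/20$. □

### 3.3. Model selection based on linear models

We now prove Theorem 1 (ii). Take $\mathcal A=\mathbb L_1^+$ and $\rho(s,t)=\|\sqrt s-\sqrt t\|_2$. We use two results of Birgé [9].

* **(B1)** (Theorem 1 of [9] and its construction.) Under (1.3), there is an estimator with values in a countable set which satisfies (1.2) with $A=C$ and $p_m=D_m\vee\Delta_m$.
* **(B2)** (Section 5.1.1 of [9].) Let $(\hat s_i)$ be countably many estimators independent of the observed process, with weights $w_i\ge1/10$ such that $\sum_ie^{-w_i}\le1$. One can select one of them, $\tilde s$, so that conditionally on the $\hat s_i$ the expectation of $H^2(s,\tilde s)$ is at most $C\inf_i\{H^2(s,\hat s_i)+w_i\}$.

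*Step 1: a finite group of models.* Fix integers $g,h\ge0$ and set

$$D=2^g,\qquad\Gamma=2^{h/(k+1)},\qquad r=BD\Gamma.$$

Let $V\subset V_D$ be the union of the models with $p_m\le D$ and $\Delta_m\le2^hD$. By (1.3), there are at most $\exp(2^hD)$ of them. From $k+1$ independent processes with intensity $s$, we shall build a list $(c_q)$ with the following property. If $b^2(s,V)\le r$, then with probability at least $3/4$ there is an index $q$ such that

$$\rho^2(s,c_q)\le4(5\kappa)^{2k}r\qquad\text{and}\qquad\log q\le Cr. \tag{3.4}$$

If one of the sets in the construction is empty, we output the list $(0)$.

Apply (B1) to these models and the first process, and call the result $\hat s_0$. If $b^2(s,V)\le r$, then $\mathbb E_s[\rho^2(s,\hat s_0)]\le C(r+2^hD)\le C2^hr$. For a suitable $R=C2^{h/2}\sqrt r$, the intensity $s$ therefore belongs with probability at least $7/8$ to

$$\mathcal S=\left\{t:\ b(t,V)\le\sqrt r,\ \rho(t,\hat s_0)\le R\right\}.$$

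Condition on $\hat s_0$. In each of the models, the set of points within $R+\sqrt r$ of $\sqrt{\hat s_0}$ has a $\sqrt r$-net with at most $(3+2R/\sqrt r)^D$ elements. Taking positive parts of the net points can only bring them closer to any $\sqrt t$. So $\mathcal S$ is covered by $M$ balls of radius $a_0=2\sqrt r$, where

$$\log M\le2^hD+D\log(3+C2^{h/2})\le C2^hD.$$

Choose $\delta_i=3\kappa a_i$, so that $a_k\le(5\kappa)^ka_0$. Every $t\in\mathcal S^{2a_i}$ satisfies $b(t,V_D)\le\sqrt r+2a_i\le\delta_i/\kappa$. Condition (1.4) then gives

$$\Phi(\mathcal S^{2a_i},\delta_i)\le\frac{BD}{\delta_i^2}\le\frac1{4\Gamma}.$$

Apply Theorem 2 to the other $k$ processes, with $T=1$ and $\phi=1/(4\Gamma)$. If $s\in\mathcal S$, then

$$\mathbb E_s[\log q(s)\mid\hat s_0]\le C\Gamma^{-k}2^hD+1=C\Gamma D+1\le Cr.$$

By Markov's inequality, (3.4) holds with conditional probability at least $7/8$. This proves the property.

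*Step 2: unknown approximation error.* Let $\alpha_j=2^{-j-2}/(k+1)$ for $j\ge0$. By thinning, split the observation into one process with intensity $s/2$ and, for each $j$, a group of $k+1$ processes with intensity $\alpha_js$. All these processes are independent.

For each $(g,h,j)$, run Step 1 on group $j$, with independent auxiliary randomization, and divide the resulting list by $\alpha_j$. Extend each list by repeating its last term. This gives estimators indexed by $(g,h,j,q)$, to which we assign the weights

$$w=3+g+h+j+2\log q.$$

They satisfy $\sum e^{-w}\le1$. We select $\hat s$ among these estimators by (B2), applied to the process with intensity $s/2$ and to the halved candidates.

Fix $m$, and choose the smallest $g$ and $h$ such that $2^g\ge p_m$ and $2^h\ge1+\Delta_m/p_m$. Then $S_m\subset V$ and

$$r\le4Bp_m(1+\Delta_m/p_m)^{1/(k+1)}. \tag{3.5}$$

Let $j_0$ be the smallest $j$ with $\alpha_jb^2(s,S_m)\le r$. Then $r/\alpha_{j_0}\le4(k+1)r+2b^2(s,S_m)$.

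For each $j\ge j_0$, (3.4) holds for the intensity $\alpha_js$ with probability at least $3/4$, and these events are independent. Let $J\ge j_0$ be the first index for which it holds. Then $\mathbb E_s[2^{J-j_0}]\le\sum_{i\ge0}2^i4^{-i}=2$.

The corresponding candidate is at squared distance at most $4(5\kappa)^{2k}r/\alpha_J$ from $s$. Its weight is at most $Cr/\alpha_J$, because $r\ge1$, $g\le r$, $h\le(k+1)r$, $J\le2^J$ and $\log q\le Cr$. By (B2),

$$\mathbb E_s\left[H^2(s,\hat s)\right]\le C(5\kappa)^{2k}\,\mathbb E_s[r/\alpha_J]\le C(5\kappa)^{2k}\left[b^2(s,S_m)+(k+1)r\right].$$

Together with (3.5), this proves (1.5). □

## 4. Applications to general models and losses

We return to the setting of Section 3.1. When the observed process has intensity $Ts$, we call $T$ the exposure. It plays the role of the sample size.

### 4.1. A converse to Fano's method

Let $\mathcal S\subset\mathcal A$ be nonempty. We consider two problems.

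* *Minimax estimation.* Let $T(\mathcal S,\varepsilon)$ be the infimum of the exposures at which some estimator satisfies $\rho(s,\hat s)\le\varepsilon$ with probability at least $9/10$, for every $s\in\mathcal S$.
* *Oracle inequality.* Let $T_A(\mathcal S,\varepsilon)$ be the infimum of the exposures at which some estimator satisfies $\rho(s,\hat s)\le A[\rho(s,\mathcal S)\vee\varepsilon]$ with probability at least $9/10$, for every $s\in\mathcal A$.

In the second problem, Fano's method may use points close to the model. This leads us to set

$$\Phi_\kappa(\mathcal S,\varepsilon)=\sup_{\delta\ge\varepsilon}\Phi(\mathcal S^\delta,\kappa\delta).$$

Let $\mathcal N(\varepsilon)$ be the smallest integer $M\ge3$ such that $M$ balls of radius $\varepsilon$ cover $\mathcal S$.

**Theorem 3.** *Let $\mathcal A$ be convex and let $\rho$ have convex closed balls. Let $\varepsilon>0$ satisfy $\mathcal N(\varepsilon)<\infty$, and let $k\ge1$ be an integer.*

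*(i) For the convex model $\mathcal S=\mathcal A$, we have $T(\mathcal S,\varepsilon)\ge\frac25\Phi(\mathcal S,2\varepsilon)$ and*

$$T(\mathcal S,2^{k+1}\varepsilon)\le200k\,[\log\mathcal N(\varepsilon)]^{1/k}\,\Phi(\mathcal S,\varepsilon).$$

*(ii) For an arbitrary model $\mathcal S$, we have $T_A(\mathcal S,\varepsilon)\ge\frac25\Phi_{2A}(\mathcal S,\varepsilon)$ for all $A\ge1$. If $\kappa\ge1$ and $A=36(5\kappa)^k$, then*

$$T_A(\mathcal S,\varepsilon)\le Ck\,[\log\mathcal N(\varepsilon)]^{1/k}\,\log\log\left(3+\frac{\operatorname{diam}\mathcal S}{\varepsilon}\right)\Phi_\kappa(\mathcal S,\varepsilon).$$

*Proof.* An estimator with accuracy $a$ identifies the points of any set whose mutual distances exceed $2a$. Lemma 1 therefore gives the lower bound in (i). The same argument, applied to $\mathcal S^\delta$ with accuracy $A\delta$ for each $\delta\ge\varepsilon$, gives the lower bound in (ii).

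For the upper bounds we use (3.3), with $\phi$ equal to the Fano quantity on the right-hand side. If that quantity is infinite there is nothing to prove, and if it is zero we let $\phi$ tend to zero. For (i), take $a_0=\delta_i=\varepsilon$. Then $a_k<2^{k+1}\varepsilon$ and $\mathcal S^{2a_i}=\mathcal S$.

For (ii), first fix $\delta\ge\varepsilon$. The set $\mathcal S^\delta$ is covered by $\mathcal N(\varepsilon)$ balls of radius $a_0=2\delta$. Take $\delta_i=3\kappa a_i$ and note that $(\mathcal S^\delta)^{2a_i}\subset\mathcal S^{3a_i}$. With exposure $200k\phi[\log\mathcal N(\varepsilon)]^{1/k}$, (3.3) gives accuracy $A'\delta$ on $\mathcal S^\delta$, where $A'=2(5\kappa)^k$, with failure probability at most $1/20$.

It remains to remove the dependence on $\delta$. We use a majority vote and Lepski's method [21]. Let $\varepsilon_j=2^j\varepsilon$, and let $J\ge0$ be the first index with $\varepsilon_J\ge\operatorname{diam}\mathcal S$. Use $n=\lceil\log_2(20(J+1))\rceil$ independent batches of data, each with the above exposure. The total exposure is within the stated bound.

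For each $j<J$, run the estimator with $\delta=\varepsilon_j$ on every batch. Let $\hat s_j$ be an output which is within $2A'\varepsilon_j$ of more than half of the outputs, or any output if there is none. For $s\in\mathcal S^{\varepsilon_j}$,

$$\mathbb P_s[\rho(s,\hat s_j)>3A'\varepsilon_j]\le2^n20^{-n/2}\le2^{-n}.$$

Let $\hat s_J$ be a fixed point of $\mathcal S$; it satisfies the same bound. Set $\hat s=\hat s_{\hat\jmath}$, where $\hat\jmath$ is the smallest $j$ such that $\rho(\hat s_j,\hat s_l)\le6A'\varepsilon_l$ for all $j\le l\le J$.

Suppose that $\rho(s,\mathcal S)\le\varepsilon_J$, and let $j_0$ be the first index with $s\in\mathcal S^{\varepsilon_{j_0}}$. With probability at least $19/20$, we have $\rho(s,\hat s_j)\le3A'\varepsilon_j$ for all $j\ge j_0$. On this event $\hat\jmath\le j_0$, and

$$\rho(s,\hat s)\le9A'\varepsilon_{j_0}\le18A'[\rho(s,\mathcal S)\vee\varepsilon].$$

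If instead $\rho(s,\mathcal S)>\varepsilon_J$, comparison with $\hat s_J$ gives $\rho(s,\hat s)\le(6A'+2)\rho(s,\mathcal S)$ surely. Since $18A'=A$, the proof is complete. □

### 4.2. Testing many simple hypotheses

Let $\mathcal S$ be finite and $\rho=H$. Then $T(\mathcal S,0)$ is the exposure needed to identify the true hypothesis, and $\Phi(\mathcal S,0)$ is the maximum of $\log|F|/\operatorname{rad}(F)$ over all subfamilies with at least two elements. The bounds obtained from pairwise Hellinger distances differ by a factor of order $\log M$. Fano's bound is exponentially closer.

**Theorem 4.** *For every set $\mathcal S$ of $M\ge3$ distinct intensities,*

$$\tfrac25\,\Phi(\mathcal S,0)\le T(\mathcal S,0)\le550\,\lceil\log\log M\rceil\,\Phi(\mathcal S,0).$$

*For each integer $d\ge2$, there is a set of $M=2^d$ probability densities with $\Phi(\mathcal S,0)\le2$ and $T(\mathcal S,0)\ge\frac12\log_2d$.*

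*Proof.* The lower bound is Lemma 1. The upper bound follows from (3.3) with $a_0=\delta_i=0$ and $k=\lceil\log\log M\rceil$, for which $(\log M)^{1/k}\le e$.

For $z\in\{0,1\}^d$, let $s_z$ be the law of $(E,z_E)$, where $E$ is a uniform random subset of $\{1,\dots,d\}$. Let $z$ be uniform on a subfamily $F$. The entropies of $z_E$ and $z_{E^c}$ add up to at least $\log|F|$ for each fixed $E$. So one observation carries information at least $\frac12\log|F|$ about $z$. As in Lemma 1, this information is at most $\operatorname{rad}(F)$, whence $\Phi(\mathcal S,0)\le2$.

Now let $z$ be uniform on $\{0,1\}^d$. Given $n$ observations, the coordinates remain unseen independently, each with probability $2^{-n}$. The probability of identifying $z$ is thus at most $(1-2^{-n-1})^d$, which is at most $e^{-1/2}$ if $n\le\log_2d$. If $T\le\frac12\log_2d$, the process has at most $\log_2d$ points with probability at least $1/2$. The error probability is then at least $(1-e^{-1/2})/2>1/10$. □

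### 4.3. Asymptotics and density estimation

For a nonnegative function $f$, let

$$\mathbf e(f)=\limsup_{\varepsilon\to0}\frac{\log(1+f(\varepsilon))}{\log(1/\varepsilon)}.$$

**Corollary 1.** *In the setting of Theorem 3, suppose that $\log\mathcal N(\varepsilon)=O(\varepsilon^{-\beta})$ for some finite $\beta\geq 0$. Then*

$$\inf_{A\ge1}\mathbf e\big(T_A(\mathcal S,\cdot)\big)=\inf_{\kappa\ge1}\mathbf e\big(\Phi_\kappa(\mathcal S,\cdot)\big).$$

*For the convex model $\mathcal S=\mathcal A$, we also have $\mathbf e\big(T(\mathcal S,\cdot)\big)=\mathbf e\big(\Phi(\mathcal S,\cdot)\big)$.*

*Proof.* By Theorem 3, each left-hand side is at least the corresponding right-hand side, and at most that right-hand side plus $\beta/k$. Let $k$ tend to infinity. □

The value of $\beta$ does not enter the conclusion. Any polynomial entropy bound, however crude, is enough.

Suppose now that $\mathcal A$ consists of probability densities and that we observe an i.i.d. sample. The lower bounds hold with the sample size in place of the exposure, by Lemma 1. The estimators used for the upper bounds fail with probability at most $1/20$. From $\lceil20T\rceil$ observations one can simulate a process with intensity $Ts$, except on an event of probability at most $1/20$, by drawing a Poisson number of points.

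The upper bounds of Theorems 3 and 4 therefore hold for sample sizes, after multiplying by $20$ and adding $1$, and Corollary 1 holds unchanged. With the total variation distance, it gives the exponent of the agnostic sample complexity of every dominated class with polynomial entropy, when an arbitrary constant approximation factor is allowed.

## 5. The remaining factor cannot be removed

Our example has several levels of decreasing mass. Each level encodes the previous one, but it can be read only by observing both members of a pair of points. This is the elementary secret sharing scheme with two shares. Points of small mass which encode a parameter were used by Ben-David, Bie, Kamath and Lechner [6] to separate ordinary from robust learning.

**Theorem 5.** *Let $k,N\ge1$ be integers and $\Delta=(2N)^{k+1}$. On some finite set with the counting measure, there is a family of at most $e^\Delta$ lines whose union $V$ has the following properties.*

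*(i) $\dim_{64}(V)\le B_0$, where $B_0$ is a numerical constant.*

*(ii) If $A,R\geq 0$ and an estimator satisfies $\mathbb E_s[H^2(s,\hat s)]\le Ab^2(s,V)+R$ for all $s$, then $A\ge2^{k-3}$ or $R\ge\sqrt N/32$.*

These families satisfy (1.4) with $p_m=1$ and numerical $\kappa$ and $B$, and they satisfy (1.3) with $\Delta_m=\Delta$. A leading constant $A<2^{k-3}$ forces $R\ge\Delta^{1/(2k+2)}/46$. Comparing with (1.5), the best power of $\Delta$ that can be guaranteed with a large leading constant $A$ is of order $1/\log A$.

For $N=4^k$, we get $A\vee R\ge2^{k-5}$ while $\log\Delta\le5k^2$. Hence (1.6) is optimal up to the constant in the exponent.

### 5.1. The construction

Let $I=\{1,\dots,N\}\times\{0,1\}$, and define groups by $G_0=\mathbb Z/2\mathbb Z$ and $G_{j+1}=G_j^I$. A parameter is a sequence $w=(w_0,\dots,w_{k+1})$, with $w_j\in G_j^I$, such that for all $i$

$$w_{j+1}(i,1)-w_{j+1}(i,0)=w_j\quad(0\le j\le k),\qquad w_{k+1}(i,0)=0.$$

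Each $w_j$ determines $w_0,\dots,w_{j-1}$, and $w_k$ determines $w$. So there are at most $|G_{k+1}|=2^\Delta$ parameters.

Let $\mathcal X$ be the union of the levels $\mathcal X_j=\{j\}\times I\times G_j$ for $0\le j\le k+1$. The intensity $s_w$ equals $2^{-j}/(2N)$ at each point $(j,e,w_j(e))$, $e\in I$, and is zero elsewhere. We call these points the atoms of $w$. Level $j$ has mass $2^{-j}$, and the total mass $\tau$ does not depend on $w$. Our lines are the $\mathbb R\sqrt{s_w}$.

### 5.2. Proof of (i)

Let $F$ be as in Definition 1 with $\kappa=64$. Put $\sigma=\operatorname{sep}(F)$ and $\xi=\operatorname{rad}(F)/\sigma^2$. By (1.1), the square roots of the elements of $F$ are at mutual distances at most $2\sigma\sqrt\xi$. In particular $\xi\ge1/4$. We must show that $\log|F|\le B_0\xi$.

*Reduction to a common mass.* For $t\in F$, choose $w(t)$ and $\alpha_t\ge0$ with $\|\sqrt t-\alpha_t\sqrt{s_{w(t)}}\|_2\le\sigma/64$. The numbers $\alpha_t\sqrt\tau$ lie in an interval of length $2\sigma\sqrt\xi+\sigma/32$. Cutting it into pieces of length $\sigma/64$, we find a number $\alpha\ge0$ and a subset $F'$ of size $n\ge|F|/(128\sqrt\xi+3)$ such that

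$$\left\|\sqrt t-\alpha\sqrt{s_{w(t)}}\right\|_2\le\sigma/32\quad\text{for } t\in F'. \tag{5.1}$$

Since $\xi\ge1/4$, it suffices to prove that

$$\log n\le1024\,\xi+45. \tag{5.2}$$

We may assume that $n\ge16$. Then $\alpha>0$, and by rescaling we may take $\alpha=1$. The functions $\sqrt{s_{w(t)}}$, $t\in F'$, are at mutual distances at least $\sigma/2$.

*Choice of a level.* Let $j\le k$ be the smallest index such that $t\mapsto w_j(t)$ is injective on $F'$. Let $\eta=2^{-j-1}$ be the mass of level $j+1$. By minimality, two of the parameters agree on all levels below $j$. Hence $\sigma^2/4\le2\sum_{l\ge j}2^{-l}$, which gives

$$\sigma^2\le32\eta. \tag{5.3}$$

The squared error in (5.1) is therefore at most $\eta/32$. In particular, each $t\in F'$ has mass at most $2\eta$ on $\mathcal X_{j+1}$.

Let $x_{t,i,0}$ and $x_{t,i,1}$, for $1\le i\le N$, be the atoms of $w(t)$ on this level. Call such an atom $x$ light if $t(x)<\eta/(8N)$. A light atom contributes at least $\eta/(8N)$ to the squared error in (5.1). So each $t$ has at most $N/4$ light atoms.

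*A lower bound on the radius.* For $x\in\mathcal X_{j+1}$, let $\pi(x)$ be the proportion of $t\in F'$ for which $x$ is an atom of $w(t)$. For each $i$, the pair $(x_{t,i,0},x_{t,i,1})$ determines $w_j(t)$, and hence $t$. It follows that

$$\sum_{t\in F'}\pi(x_{t,i,0})\,\pi(x_{t,i,1})\le1.$$

So at most $\sqrt n\le n/4$ of these products exceed $n^{-1/2}$. For at least half of the pairs $(t,i)$, therefore, neither atom is light and

$$\log\frac1{\pi(x_{t,i,0})}+\log\frac1{\pi(x_{t,i,1})}\ge\frac12\log n.$$

Define $f_t=\log[(1+1/\pi)/2]$ at the atoms of $w(t)$ in $\mathcal X_{j+1}$, $f_t=-\log2$ on the rest of $\mathcal X_{j+1}$, and $f_t=0$ elsewhere. The average of $e^{f_t}$ over $F'$ is at most $1$ everywhere. By (1.1), for every $v$,

$$\frac1n\sum_{t\in F'}K(t,v)\ge\frac1n\sum_{t\in F'}\int tf_t\,d\lambda\ge\frac N2\cdot\frac{\eta}{8N}\cdot\frac{\log n}2-2\eta\log2.$$

Thus $\log n\le32\operatorname{rad}(F)/\eta+45$, and (5.2) follows from (5.3). □

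### 5.3. Proof of (ii)

Draw $w_0$ and the values $w_j(i,0)$, for $1\le j\le k$ and $1\le i\le N$, independently and uniformly. This determines $w$. Let $T=\sqrt N/2$, and let $s$ be $Ts_w$ with the last level removed. Then $b^2(s,V)\le T2^{-k-1}$.

The numbers of points at the addresses $(j,e)$, $j\le k$, are independent Poisson variables with means $T2^{-j}/(2N)$. They are independent of $w$. The data consist of these numbers and of the values $w_j(e)$ at the occupied addresses.

Fix $e_0\in I$. Let $E$ be the event that $(0,e_0)$ is unoccupied and that, for all $1\le j\le k$ and all $i$, at most one of the addresses $(j,(i,0))$ and $(j,(i,1))$ is occupied. Then

$$\mathbb P[E^c]\le\frac T{2N}+\sum_{j\ge1}N\left(\frac{T2^{-j}}{2N}\right)^2\le\frac14+\frac1{48}<\frac12.$$

On $E$, a value observed at level $j\ge1$ is either $w_j(i,0)$ or $w_j(i,0)+w_{j-1}$, and each $i$ occurs at most once. The $w_j(i,0)$ are uniform and independent of the lower levels. By induction on $j$, and given the counts, the values observed above level $0$ are jointly independent of $w_0$. So on $E$ the bit $w_0(e_0)$ is uniform given the data.

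On the two points $(0,e_0,0)$ and $(0,e_0,1)$, the function $\sqrt s$ is then equally likely to be either of two orthogonal vectors of squared length $T/(2N)$. The conditional mean squared error of any estimator on these two points is at least $T/(4N)$. Summing over the $2N$ choices of $e_0$, the average of $\mathbb E_s[H^2(s,\hat s)]$ is at least $T/8$. Hence $T/8\le AT2^{-k-1}+R$, which proves (ii). □

## 6. Proof of Proposition 1

We first prove the bound on average under a prior, using the classical expression of mutual information through the filtering error in a Poisson channel (see [2]). We then pass to the worst case by a minimax argument. This combination of a chain rule and a minimax theorem is familiar in sequential decision problems, for instance in Lattimore and Szepesvári [18].

By homogeneity we may assume that $T=1$. Call $(v,t_1,\dots,t_M)\in\mathbb L_1^+\times B_1\times\dots\times B_M$ an action.

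### 6.1. The Bayesian problem

**Lemma 2.** *Let $(Q,s)$ be drawn from a finitely supported prior $w$ on the pairs $(q,s)$ with $s\in B_q$. There is a randomized rule such that $\mathbb E[K(t_Q,v)]\le\mathbb E[\ell_Q]$.*

*Proof.* Fix finite versions of the intensities in the support of $w$. Attach independent uniform marks $U_i\in(0,1)$ to the observed points $X_i$. Given $(Q,s)$, this yields a Poisson process on $\mathcal X\times(0,1)$ with intensity $s(x)$. For $0\le u\le1$, set

$$\mathcal L_u(s)=e^{-u\|s\|_1}\prod_{U_i<u}s(X_i),\qquad Z_q(u)=\sum_sw(q,s)\mathcal L_u(s),\qquad Z(u)=\sum_qZ_q(u),$$

and

$$t_{q,u}=\frac{\sum_sw(q,s)\mathcal L_u(s)\,s}{Z_q(u)},\qquad v_u=\frac{\sum_{q,s}w(q,s)\mathcal L_u(s)\,s}{Z(u)}.$$

When a denominator vanishes, use a fixed element of $B_q$ or of $\mathbb L_1^+$. By convexity, $t_{q,u}\in B_q$. Almost surely $Z_Q(u)>0$ for all $u$. By Bayes' formula, $t_{Q,u}$ is the conditional mean of $s$ given $Q$ and the points with marks less than $u$.

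At the mark $U_i$, the function $Z_Q$ is multiplied by $t_{Q,U_i}(X_i)$. Between marks, its logarithm has derivative $-\|t_{Q,u}\|_1$. The same statements hold for $Z$ and $v_u$. Therefore

$$\sum_i\log\frac{t_{Q,U_i}(X_i)}{v_{U_i}(X_i)}-\int_0^1\left(\|t_{Q,u}\|_1-\|v_u\|_1\right)du=\log\frac{Z_Q(1)}{Z(1)Z_Q(0)}\le\log\frac1{Z_Q(0)}. \tag{6.1}$$

Since $Z_q(0)=\mathbb P[Q=q]$, the expectation of the right-hand side is the entropy of $Q$. It is at most $\mathbb E[\ell_Q]$, because $\sum_qe^{-\ell_q}\le1$.

Let $f_u(x)\ge0$ depend on $Q$ and on the points with marks less than $u$. The Mecke formula ([17], Theorem 4.1), followed by conditioning, gives

$$\mathbb E\sum_if_{U_i}(X_i)=\mathbb E\int_0^1\!\!\int f_u\,s\,d\lambda\,du=\mathbb E\int_0^1\!\!\int f_u\,t_{Q,u}\,d\lambda\,du.$$

Apply this to the positive and negative parts of $\log(t_{Q,u}/v_u)$, taken to be zero where $t_{Q,u}=0$. The negative part has a finite integral, since $t\log^+(v/t)\le v$ and the masses of the $v_u$ are bounded. The expectation of the left-hand side of (6.1) is thus $\mathbb E\int_0^1K(t_{Q,u},v_u)\,du$. It suffices to output $(v_U,t_{1,U},\dots,t_{M,U})$ for an independent uniform variable $U$. □

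### 6.2. From priors to the worst case

The loss vector $(K(t_q,v)\wedge L)_{q\le M}$ of an action belongs to $[0,L]^M$. Hence there is a finite set $\mathcal D$ of actions such that the loss vector of every action is within $1$, in each coordinate, of that of a member of $\mathcal D$. This set does not depend on any prior.

Let $P_0$ be the law of a Poisson process whose mean measure is finite and equivalent to $\lambda$. It dominates the laws of all the processes under consideration. A randomized rule with values in $\mathcal D$ is a family $\psi=(\psi_a)_{a\in\mathcal D}$ of nonnegative elements of $\mathbb L_\infty(P_0)$ with sum $1$. These rules form a convex and weak-$*$ compact set $\Psi$.

For each pair $z=(q,s)$ with $s\in B_q$, the function

$$g_z(\psi)=\mathbb E_s^\psi\left[K(t_q,v)\wedge L\right]-\ell_q-1$$

is affine and continuous on $\Psi$. Rounding the rule of Lemma 2 to $\mathcal D$ shows that, for every finitely supported prior $w$, some $\psi\in\Psi$ satisfies $\sum_zw(z)g_z(\psi)\le0$.

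Let $\mathcal Z$ be a finite set of pairs. The image of $\Psi$ under $(g_z)_{z\in\mathcal Z}$ is compact and convex. If it did not meet $(-\infty,0]^{\mathcal Z}$, a separating hyperplane would give a prior $w$ with $\sum_zw(z)g_z>0$ on all of $\Psi$, which is impossible.

The closed sets $\{g_z\le0\}$ therefore have the finite intersection property. By compactness, some rule belongs to all of them. This rule satisfies Proposition 1. □

## References

[1] Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* **67**.

[2] Atar, R. and Weissman, T. (2012). Mutual information, relative entropy, and estimation in the Poisson channel. *IEEE Trans. Inform. Theory* **58**.

[3] Baraud, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields* **151**.

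[4] Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207**.

[5] Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer.

[6] Ben-David, S., Bie, A., Kamath, G. and Lechner, T. (2023). Distribution learnability and robustness. *NeurIPS*.

[7] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**.

[8] Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**.

[9] Birgé, L. (2007). Model selection for Poisson processes. *IMS Lecture Notes Monogr. Ser.* **55**. arXiv:math/0609549.

[10] Compton, S. and Li, J. (2026). Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.

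[11] Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

[12] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

[13] Diakonikolas, I. (2016). Learning structured distributions. In *Handbook of Big Data*. CRC Press.

[14] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**.

[15] Jia, Z., Polyanskiy, Y. and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. *COLT*.

[16] Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37**.

[17] Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

[18] Lattimore, T. and Szepesvári, C. (2019). An information-theoretic approach to minimax regret in partial monitoring. *COLT*.

[19] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**.

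[20] Lechner, T. and Ben-David, S. (2024). Inherent limitations of dimensions for characterizing learnability of distribution classes. *COLT*.

[21] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**.

[22] Shrotriya, S. and Neykov, M. (2022). Revisiting Le Cam's equation: exact minimax rates over convex density classes. arXiv:2210.11436.

[23] Yang, Y. and Barron, A. R. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**.
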